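# The Price of Missing Labels in Online Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Guo, Su and Weinberger showed that a classifier can adapt to a drifting label distribution without observing any test label. Their regret bounds grow with a Lipschitz constant $L$, which is necessarily large for an accurate classifier. We determine, up to logarithmic factors, how far these bounds can be improved when the base model is Bayes optimal and its logit gaps have bounded density. With labels, the minimax cumulative regret is $\Theta(\ln T)$ for every $L$. Without labels it is $\tilde\Theta(\min\{L,T^{\alpha}\})$, where $\alpha=1/4$ for two classes, $\alpha=3/8$ for three, and $\alpha=1/2$ for four or more. Algorithms that see only the base model's predicted labels cannot attain the first two exponents. We also find the minimax regret for every budget of actively queried labels. This curve has a plateau: $T^{3/4}$ labels give the same rate as $\sqrt T$.

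## 1 Introduction

A deployed classifier often faces class frequencies that change over time, and it is rarely told whether its predictions were right. Wu et al. [1] formalized this as *online label shift*. They invert the confusion matrix of the base model to obtain an unbiased estimate of the current label distribution, and pass it to an online learner. The resulting algorithms, Online Gradient Descent (OGD) and Follow The History (FTH), have cumulative regret $\tilde O(L\sqrt T)$. Here $L$ is a Lipschitz constant of the 0-1 loss as a function of the class weights.

This reduction suggests that missing labels cost only a constant factor when the confusion matrix is well conditioned. We show that they can turn logarithmic regret into polynomial regret, and that the exponent depends on the number of classes $M$. If the logit gaps have bounded density and $L$ is unrestricted, the minimax rates are as follows.

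| Feedback | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|
| inputs and true labels | $\Theta(\ln T)$ | $\Theta(\ln T)$ | $\Theta(\ln T)$ |
| inputs only | $\tilde\Theta(T^{1/4})$ | $\tilde\Theta(T^{3/8})$ | $\Theta(\sqrt T)$ |
| predicted labels only, as in [1] | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

The cause is rare classes. To place the decision boundary of a rare class, the learner needs its frequency to small *relative* error. This requires a statistic that responds to that class and ignores the other rare ones. With two classes there is no other rare class. With three there is one, and the density condition forces it to look slightly different. With four, a mixture of two rare classes can imitate a third exactly in the region that matters.

Our lower bounds use a constant shift and apply to all algorithms. The matching upper bounds hold under arbitrary drift. They come from a regularized version of FTH that redesigns its estimator in every round.

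## 2 Problem Setting

Let $P_1,\dots,P_M$ be the class-conditional distributions, with densities $\varphi_i>0$ with respect to a measure $\mu$. We write $\mathbb E_i$ for expectation when the current label is $i$. As in [1], the learner knows the training distribution $Q_0$, which gives every class positive probability.

**Online label shift.** Nature fixes label marginals $q_1,\dots,q_T\in\Delta^{M-1}$, with $T\ge2$. In round $t$ the learner chooses a possibly randomized classifier $f_t$. Nature then draws $y_t\sim q_t$ and $x_t\sim P_{y_t}$, and reveals $x_t$. After predicting, the learner may query $y_t$. It has *budget* $n$ if it makes at most $n$ queries in expectation on every sequence. The setting of [1] is $n=0$.

Let $\ell(f;q)$ be the expected 0-1 loss under the marginal $q$. Let $g_p$ be the base model $f_0$ re-weighted to the marginal $p$. We study

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell(f_t;q_t)-\inf_{p\in\Delta^{M-1}}\sum_{t=1}^T\ell(g_p;q_t),$$

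which is $T$ times the expected regret in [1].

**Assumption 1 (Bayes optimality).** $f_0$ outputs the posterior $Q_0(y\mid x)$. Hence $g_p(x)=\arg\max_i p_i\varphi_i(x)$.

**Assumption 2 (Conditioning).** The confusion matrix $C[i,j]=P_i(f_0(x)=j)$ is invertible, and every row of $C^{-1}$ has $\ell_1$ norm at most $c$.

**Assumption 3 (Lipschitz loss).** For every $q$, the map $p\mapsto\ell(g_p;q)$ is $L$-Lipschitz on $\Delta^{M-1}$ in the Euclidean norm. We allow $L=\infty$.

**Assumption 4 (Logit gaps).** For $i\ne j$, the variable $\ln(\varphi_i/\varphi_j)$ has density at most $\kappa$ under $P_i$. We take $\kappa\ge1$.

Assumption 1 gives the symmetric optimality condition of [1] with $\delta=0$. Assumptions 1–3 therefore place us within their analysis of FTH. Restricting $p$ to an edge of the simplex shows that Assumption 3 implies Assumption 4 with $\kappa=\max\{1,L\}$.

The two constants behave very differently. For Gaussian classes with identity covariance and means at least $1$ apart, $\kappa=1$ suffices. In contrast, if $f_0$ has error at most $\varepsilon\le1/2$ on every class, then $L\ge1/(6\varepsilon)$. To see this, move $p$ from $e_1$ to $(1-2\varepsilon)e_1+2\varepsilon e_2$. Bayes optimality forces the accuracy on class 2 to rise from $0$ to at least $1/2$.

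**Minimax regret.** Fix $M\ge2$, $c\ge2$ and $\kappa\ge5M$. Let $\mathcal R(T,n,L)$ be the supremum, over instances satisfying Assumptions 1–4, of the smallest worst-case regret achievable with budget $n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $M,c,\kappa$. Set

$$\alpha_2=\tfrac14,\qquad\alpha_3=\tfrac38,\qquad\alpha_M=\tfrac12\quad(M\ge4).$$

**Theorem 1 (Minimax regret).** *Let $0\le n\le T$ and $320M^4\le L\le\infty$, and define*

$$\Psi=\min\left\{L,\ \ T^{\alpha_M},\ \ T^{1/4}+\sqrt{\frac T{n+1}},\ \ \frac T{n+1}\right\}.$$

*Then $\Psi\lesssim\mathcal R(T,n,L)\lesssim\Psi(\ln T)^{3/2}$. For $n=0$ the upper bound is $\Psi\ln T$. Moreover:*

1. *$\mathcal R(T,T,L)\asymp\ln T$;*
2. *$\mathcal R(T,0,L)\asymp L\ln T$ when $T\ge L^5$;*
3. *$\mathcal R(T,0,\infty)\asymp\sqrt T$ when $M\ge4$.*

Thus the factor $\sqrt{T\ln T}$ in the FTH bound of [1] can be lowered to $\ln T$ in expectation, and no further. The factor $L$ can be removed with labels, but not without them. For $L=\infty$, every budget between $\sqrt T$ and $T^{3/4}$ gives regret $\tilde\Theta(T^{1/4})$.

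## 3 Reduction to Online Learning

**The accuracy set.** We describe a classifier by its per-class accuracies. Let

$$\mathcal K=\Big\{\big(\textstyle\int w_i\varphi_i\,d\mu\big)_{i\le M}\ :\ w_i(x)\ge0,\ \sum_i w_i(x)\le1\Big\}\subseteq[0,1]^M.$$

This set is convex, compact, and closed under lowering a coordinate towards zero. To *play* $a\in\mathcal K$ means to use a randomized classifier whose accuracies are at least $a$.

For $S\in\mathbb R^M$ let $G(S)=\max_{a\in\mathcal K}\langle a,S\rangle$. Suppose $S$ has a positive coordinate. Ties are null by Assumption 4, so the maximizer is unique. It is the accuracy vector $a(S)$ of the rule $g_S=\arg\max_iS_i\varphi_i$. This rule is the re-weighted classifier with $p=S_+/\|S_+\|_1$.

Suppose the learner plays $a_t$ and then forms $v_t$ with $\mathbb E[v_t\mid\text{past}]=q_t$. Put $S_t=\sum_{\tau\le t}v_\tau$. Jensen's inequality gives

$$\mathrm{Reg}\le G\Big(\sum_tq_t\Big)-\mathbb E\sum_t\langle a_t,v_t\rangle\le\mathbb E\Big[G(S_T)-\sum_t\langle a_t,v_t\rangle\Big].\tag{1}$$

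The estimator of [1] is $\hat q_t=(C^\top)^{-1}e_{f_0(x_t)}$. It satisfies $\mathbb E_j\hat q_t=e_j$ and $\|\hat q_t\|_1\le c$, and its entries sum to one.

**Curvature.** Assumption 4 makes $\mathcal K$ curved in proportion to the class weights.

**Lemma 1.** *Let $\gamma=2M^2\kappa$. For all $p\in(0,\infty)^M$ and $a'\in\mathcal K$,*

$$\langle p,a(p)-a'\rangle\ge\frac1{4\gamma}\sum_ip_i\,(a'_i-a_i(p))^2.$$

Standard arguments now give three baselines. All proofs are in the appendix.

**Proposition 1.**

- *(a) Without labels, projected gradient ascent on $\mathcal K$ has $\mathrm{Reg}\le c\sqrt{MT}$.*
- *(b) Without labels, FTH has $\mathrm{Reg}\le c+2Lc^2\ln T$.*
- *(c) With budget $n\ge1$, uniform querying achieves $\mathrm{Reg}\lesssim(T/n)\ln T$.*

## 4 Online Adaptation Algorithms

### 4.1 Follow The History with a barrier

Fix a target regret $R\in[T^{1/4},\sqrt T]$ and a constant $B\ge c^2$, and let $\lambda=2BR$.

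> **Algorithm 1.** Set $S_0=0$. For $t=1,\dots,T$:
>
> 1. Play $a_t=\arg\max_{a\in\mathcal K}\ \langle a,S_{t-1}\rangle+\lambda\sum_i\ln a_i$.
> 2. Set $p_{t,i}=S_{t-1,i}+\lambda/a_{t,i}$ and $D_{t,i}=p_{t,i}+R/a_{t,i}^2$.
> 3. Call class $i$ *critical* if $D_{t,i}<T/R$ and $p_{t,i}<\max_jp_{t,j}$.
> 4. For a critical class, compute $v_{t,i}$ as in Section 4.2 or 4.3. For every other class, set $v_{t,i}=\hat q_{t,i}$.
> 5. Set $S_t=S_{t-1}+v_t$.

We show in the appendix that either $p_t=0$, in which case no class is critical, or $p_t>0$ and $a_t=a(p_t)$. The algorithm is thus FTH with an added count $\lambda/a_{t,i}$ for each class. A critical class is rare, yet has non-negligible accuracy.

We drop the index $t$ when it is clear. Call $v_i$ *admissible* if, given the past, every class $j$ satisfies

$$\mathbb E_jv_i=\mathbf 1\{i=j\},\qquad|v_i|\le\frac{BR}{a_i},\qquad\mathbb E_jv_i^2\le\frac{BR\,D_i}{p_j+\sqrt T}.\tag{2}$$

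**Lemma 2.** *Suppose the estimator of every critical class is admissible. Let $W_t=\sum_jq_{t,j}/(p_{t,j}+\sqrt T)$. Then*

$$\mathbb E\sum_tW_t\le C_0\ln T\qquad\text{and}\qquad\mathrm{Reg}\le C_0R\ln T,$$

*where $C_0$ depends only on $M,c,\kappa,B$.*

It remains to build admissible estimators. Both constructions use the region $A=\{x:g_p(x)=i\}$ on which the critical class $i$ is currently predicted. Note that $P_i(A)=a_i$.

### 4.2 Two or three classes without labels

Let $k$ be a class of largest weight. For $M=2$, set $\psi=\mathbf 1_A/a_i$.

For $M=3$, let $j$ be the remaining class. Split $A$ into sets $A_1,A_2,A_3$ of equal $P_i$-mass, in increasing order of $\varphi_j/\varphi_i$. Set

$$\omega=\frac{P_j(A_1)}{P_j(A_3)},\qquad\psi=\frac{\mathbf 1_{A_1}-\omega\mathbf 1_{A_3}}{(1-\omega)\,a_i/3}.$$

This contrast has mean one under class $i$ and mean zero under class $j$. In both cases we cancel class $k$ using the confusion matrix:

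$$v_i=\psi(x_t)-(\mathbb E_k\psi)\,\hat q_{t,k}.\tag{3}$$

**Theorem 2 (Regret bound without labels).** *Let $M\in\{2,3\}$, $R=T^{\alpha_M}$ and $B=2(1+c^2)(18\kappa)^2$. Algorithm 1 with estimator (3) has $\mathrm{Reg}\lesssim T^{\alpha_M}\ln T$.*

### 4.3 Any number of classes with few labels

Fix $m\ge1$. When the predicted class $i$ is critical, query the label with probability $\pi_i$, and use

$$\pi_i=\min\Big\{1,\frac m{p_ia_i+\sqrt T}\Big\},\qquad v_i=\frac{\mathbf 1\{x_t\in A,\ y_t\text{ queried},\ y_t=i\}}{\pi_ia_i}.\tag{4}$$

**Theorem 3 (Regret bound with few labels).** *Let $R=\max\{T^{1/4},\sqrt{T/m}\}$ and $B=\max\{3,c^2\}$. Algorithm 1 with estimator (4) has $\mathrm{Reg}\lesssim R\ln T$. It makes at most $MC_0\,m\ln T$ queries in expectation.*

## 5 Lower Bounds

**Instances.** Fix $\rho\in(0,1/4]$ and $u\in(0,1]$. Define a marginal $q^\circ$ by $q_2^\circ=\rho$ and $q_i^\circ=\rho/(8M)$ for $i\ge3$. Class 1 receives the remaining mass, so $q_1^\circ\ge1/2$.

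An input is a pair $(k,z)\in\{0,\dots,M\}\times[-1,1]$, and $\mu$ is counting measure times $dz/2$. We call cell $k=0$ the *tail* and the other cells the *bulk*. Let

$$\varphi_i(k,z)=\beta_{ik}(1+is),\qquad s=\frac{u_kz}{4M},$$

where $u_0=u$ and $u_k=1$ for $k\ge1$. The tail masses are

$$\beta_{10}=\frac u{16}\cdot\frac\rho{q_1^\circ},\qquad\beta_{i0}=\frac u{16}\quad(i\ge2).$$

Class $i$ puts $7/8$ of its remaining mass on cell $i$ and divides the rest equally among the other bulk cells. The training marginal is uniform, and $f_0$ is its posterior.

**Lemma 3.** *This instance satisfies Assumptions 1–4 with $c=2$, $\kappa=5M$ and $L=80M^4/\rho$.*

**Shifts.** Nature uses a constant marginal $q^\theta=q^\circ+\theta h$ with $|\theta|\le\rho u/(32M)$. Varying $\theta$ moves the boundary between classes 1 and 2 through the tail. We use three directions $h$. The number $\chi$ measures how much an unlabeled input reveals about $\theta$ through the tail.

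| Classes | $h$ | $\chi$ |
|---|---|---|
| $M\ge2$ | $e_2-e_1$ | $u/\rho$ |
| $M\ge3$ | $e_2-e_3$ | $u^3/\rho$ |
| $M\ge4$ | $e_2-2e_3+e_4$ | $0$ |

**Lemma 4.** *Let $n_t=\min\{n,t\}$. For each direction and each algorithm with budget $n$, there is a $\theta$ for which*

$$\mathrm{Reg}\gtrsim\frac1\rho\sum_{t=1}^T\min\Big\{\rho^2u^2,\frac1{I_t}\Big\},\qquad I_t=t(1+\chi)+\min\Big\{\frac{n_t}{\rho^2},\frac{n_t+tu}\rho\Big\}.\tag{5}$$

*If the algorithm observes past rounds only through the predicted labels $f_0(x_\tau)$, then (5) holds with $I_t=t$.*

The three exponents arise by taking $u$ as large as $\chi\le1$ permits, and then setting $\rho u=T^{-1/2}$. The same lemma limits the confusion-matrix reduction, and it gives a hard instance that does not depend on $T$.

**Theorem 4.** *In the setting of Theorem 1, let $n=0$.*

- *(a) Any algorithm that observes past rounds only through $f_0(x_\tau)$ has worst-case regret $\gtrsim\min\{L,\sqrt T\}$, for every $M\ge2$. This covers OGD, FTH and the fixed-window method of [1], with any tuning.*
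- *(b) For each $M$ there is a single instance, with $c=2$, $\kappa=5M$ and $L=\infty$, on which every algorithm has worst-case regret $\gtrsim T^{\alpha_M}/\ln^2T$ for all large $T$. With labels, regret $O(\ln T)$ is achievable on this instance.*

## 6 Related Work

Wu et al. [1] introduced online label shift, building on the estimator of Lipton et al. [2]. Bai et al. [3] and Baby et al. [4] obtained dynamic regret $\tilde O(T^{2/3}V_T^{1/3}+\sqrt T)$, where $V_T$ is the total variation of the marginals. The matching lower bound in [4] uses a loss and domain chosen for the purpose, and their lower bound for a supervised setting has the same order. These results do not separate labeled from unlabeled feedback.

With known class-conditional distributions, the problem is a sequential compound decision problem. Regret $O(\sqrt T)$ for such problems goes back to Van Ryzin [5]. Hannan and Van Ryzin [6] obtained faster rates in the non-sequential problem with two fixed distributions, under regularity of the likelihood ratio.

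For offline label shift, Garg et al. [7] explained that confusion matrices lose information relative to maximum likelihood. Theorems 2 and 4(a) show that this loss can change the minimax exponent. Maity et al. [8] compared supervised and unsupervised label shift. Their gap comes from estimating the class-conditional densities, which are known here. Van Rooyen and Williamson [9] gave upper and lower bounds for invertible label corruption in which the corruption affects only constants.

Several of our tools are standard. Proposition 1(a) is Zinkevich's algorithm [10]. Proposition 1(b) applies the usual Follow The Leader argument for Lipschitz proper losses (see Luo et al. [11]) to estimated labels. Proposition 1(c) uses the sampling scheme of label-efficient prediction [12], with Lemma 1 in the role of mixability [13]. Log-barrier regularization is a familiar way to control importance weights [14], and Lemma 4 uses Le Cam's two-point method [15]. To our knowledge, the three exponents, the label-budget curve, the hard instances and the estimators that match them are new.

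## 7 Conclusion

Under bounded logit-gap densities, losing the labels raises the minimax regret from $\ln T$ to $T^{1/4}$, $T^{3/8}$ or $\sqrt T$, according to the number of classes. Theorem 1 describes the full dependence on the Lipschitz constant and the label budget, up to a factor $(\ln T)^{3/2}$.

We have not optimized the dependence of the constants on $M$, $c$ and $\kappa$. Our upper bounds hold in expectation and use a known, Bayes-optimal base model. Removing the remaining logarithms and allowing a finite hold-out set are natural next steps.

## A Proofs for Section 3

**Proof of Lemma 1.** Write $a=a(p)$ and $\xi=a'-a$. Fix $i$, and let $p^s=p+sp_ie_i$ for $|s|\le1/2$.

The events $\{g_p=i\}$ and $\{g_{p^s}=i\}$ differ only where, for some $j$, the variable $\ln(\varphi_i/\varphi_j)$ lies in a given interval of length $|\ln(1+s)|\le2|s|$. Hence $|a_i(p^s)-a_i|\le2M\kappa|s|$. It follows that

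$$\langle a',p^s\rangle\le\langle a(p^s),p^s\rangle\le\langle a,p\rangle+sp_ia_i+2M\kappa s^2p_i.$$

Rearranging gives $\langle p,a-a'\rangle\ge p_i(s\xi_i-2M\kappa s^2)$. At $s=\xi_i/(4M\kappa)$ the right side equals $p_i\xi_i^2/(8M\kappa)$. Average over $i$. ∎

**Proof of Proposition 1.**

(a) Take $v_t=\hat q_t$. On a convex set of diameter $d$, with linear gains of norm at most $c$, projected gradient ascent with step $d/(c\sqrt T)$ has regret at most $dc\sqrt T$ [10]. Here $d\le\sqrt M$. Apply (1).

(b) Take $v_t=\hat q_t$. For $t\ge2$, FTH plays $a_t=a(S_{t-1})$. The entries of $S_t$ sum to $t$, so $\|(S_t)_+\|_1\ge t$. The normalized positive parts of $S_t$ and $S_{t-1}$ therefore differ by at most $2c/t$ in $\ell_1$. Hence

$$G(S_t)-G(S_{t-1})-\langle a_t,v_t\rangle=\langle a(S_t)-a_t,S_t\rangle\le\langle a(S_t)-a_t,v_t\rangle\le\frac{2Lc^2}t.$$

For $t=1$ the left side is at most $c$. Sum over $t$ and apply (1).

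(c) Query each label with probability $n/T$. Set $v_t=(T/n)e_{y_t}$ on queried rounds and $v_t=0$ otherwise. Play $a(p_t)$ with $p_t=S_{t-1}+(T/n)\mathbf 1$. By Lemma 1,

$$G(p_{t+1})-G(p_t)-\langle a(p_t),v_t\rangle\le\sum_i\sup_\xi\Big(\xi v_{t,i}-\frac{p_{t,i}\xi^2}{4\gamma}\Big)=\gamma\sum_i\frac{v_{t,i}^2}{p_{t,i}}.$$

The $k$-th observed label of a class contributes $\gamma T/(nk)$. Also $G(p_1)\le MT/n$ and $G(S_T)\le G(p_{T+1})$. So (1) gives $\mathrm{Reg}\le(MT/n)(1+\gamma+\gamma\ln T)$. ∎

## B Proofs for Section 4

**Proof of Lemma 2.**

*Step 1: the iterates.* Since $\mathbf 1/M\in\mathcal K$, the maximizer $a_t$ has positive entries. By first-order optimality it maximizes $\langle p_t,\cdot\rangle$ over $\mathcal K$. If $p_{t,i}<0$, setting coordinate $i$ to zero would improve this objective. So $p_t\ge0$.

If $p_t\ne0$, then $a_t=a(p_t)$, and this vector vanishes wherever $p_t$ does. Hence $p_t=0$ or $p_t>0$. In either case the inequality of Lemma 1 holds with $a_t$ in place of $a(p)$, and $p_{t,i}\ge(S_{t-1,i})_+$.

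*Step 2: second moments.* Every estimator satisfies $|v_i|\le BR/a_i$, because $c\le BR$. If class $i$ has largest weight, then $RD_i\ge p_i+R^2\ge p_j+\sqrt T$ for all $j$. So $\hat q_{t,i}$ is admissible for such a class. Consequently, for every $i$,

$$\mathbb E[v_{t,i}^2\mid\text{past}]\le\begin{cases}BR\,D_{t,i}W_t&\text{if }D_{t,i}<T/R,\\ c^2&\text{otherwise.}\end{cases}\tag{6}$$

In both cases the right side is at most $c^2+BTW_t$.

*Step 3: bounding $W=\mathbb E\sum_tW_t$.* Note that $W\le\sqrt T$ is finite. Let $K=MB$ and $H=K\sqrt T$. Define $F(s)=\ln(1+s/H)$ for $s\ge0$ and $F(s)=s/H$ for $s<0$.

The function $F$ is concave, and $F'(s)=1/(s_++H)$ is $H^{-2}$-Lipschitz. By Step 1,

$$F'(S_{t-1,j})\ge\frac1{K(p_{t,j}+\sqrt T)}.$$

Use $F(s+v)\ge F(s)+F'(s)v-v^2/(2H^2)$, take conditional expectations, and sum over $t$ and $j$. This gives

$$\sum_j\mathbb EF(S_{T,j})\ge\frac WK-\frac{M(c^2T+BTW)}{2K^2T}=\frac W{2K}-\frac{Mc^2}{2K^2}.$$

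By Jensen's inequality the left side is at most $M\ln(1+T)$. Thus $W\le2KM\ln(1+T)+1$.

*Step 4: stability.* Let $\Phi(S)=\max_{a\in\mathcal K}\big[\langle a,S\rangle+\lambda\sum_i\ln a_i\big]$. Write a general point of $\mathcal K$ as $a+\xi$, where $a=a_t$. Substituting $S_{t-1,i}=p_i-\lambda/a_i$ and applying Lemma 1 gives

$$\Phi(S_t)-\Phi(S_{t-1})-\langle a,v\rangle\le\sum_i\sup_{\xi_i>-a_i}\Big[\xi_iv_i-\frac{p_i\xi_i^2}{4\gamma}-\lambda\Big(\frac{\xi_i}{a_i}-\ln\Big(1+\frac{\xi_i}{a_i}\Big)\Big)\Big].$$

Both subtracted terms are nonnegative. Keeping only the first bounds the supremum by $\gamma v_i^2/p_i$, read as $+\infty$ if $p_i=0$.

Keeping only the second bounds it by $\lambda(-\zeta-\ln(1-\zeta))$, where $\zeta=a_iv_i/\lambda\in[-\frac12,\frac12]$. This is at most $\lambda\zeta^2\le a_i^2v_i^2/R$. The smaller of the two bounds is at most $2\gamma v_i^2/D_i$.

Now sum over $t$, and use (6) and $\Phi(0)\le0$:

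$$\mathbb E\Phi(S_T)-\mathbb E\sum_t\langle a_t,v_t\rangle\le2\gamma MR\,(c^2+BW).$$

*Step 5: the comparator.* Let $a^*$ attain $G(\sum_tq_t)$. The function $\Phi$ is convex, and $(1-1/T)a^*+\mathbf 1/(MT)$ lies in $\mathcal K$. Therefore

$$\mathbb E\Phi(S_T)\ge\Phi\Big(\sum_tq_t\Big)\ge G\Big(\sum_tq_t\Big)-1-\lambda M\ln(MT).$$

Combine this with Steps 3 and 4 and the first inequality of (1). ∎

The next two proofs share one observation. On $A=\{g_p=i\}$ we have $p_l\varphi_l\le p_i\varphi_i$ for every class $l$, so $p_lP_l(A)\le p_ia_i$. Since also $P_l(A)\le1$,

$$P_l(A)\le\frac{p_ia_i+\sqrt T}{p_l+\sqrt T}.\tag{7}$$

**Proof of Theorem 2.** Let $d=M-1$, so that $R=T^{1/2-1/(4d)}$. Fix a critical class $i$. We first claim that

$$\|\psi\|_\infty\le18\kappa\,a_i^{-d}.$$

This is immediate for $M=2$. For $M=3$, the ratio $\varphi_j/\varphi_i$ has no atoms under $P_i$, so the split exists. Let $r_1\le r_2$ be its cut points. The middle set has $P_i$-mass $a_i/3$, so Assumption 4 gives $\ln(r_2/r_1)\ge a_i/(3\kappa)$. We also have $P_j(A_1)\le r_1a_i/3$ and $P_j(A_3)\ge r_2a_i/3$. Therefore

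$$\omega\le e^{-a_i/(3\kappa)}\le1-\frac{a_i}{6\kappa},$$

which proves the claim.

By construction $\mathbb E_i\psi=1$, and $\mathbb E_j\psi=0$ when $M=3$. Since $\mathbb E_l\hat q_{t,k}=\mathbf 1\{l=k\}$, estimator (3) satisfies the first condition in (2).

Criticality gives $a_i>R/\sqrt T=T^{-1/(4d)}$. Hence

$$a_i^{-(2d-1)}\le R,\qquad\sqrt T\,a_i^{-(2d-2)}\le R^2.\tag{8}$$

In particular $|v_i|\le18\kappa(1+c)a_i^{-d}\le BR/a_i$, which is the second condition.

Finally, $\psi$ is supported on $A$, and $p_k\ge p_l$ for every $l$. By (7),

$$\mathbb E_lv_i^2\le2\|\psi\|_\infty^2\big(P_l(A)+c^2P_k(A)\big)\le B\,\frac{a_i^{-2d}(p_ia_i+\sqrt T)}{p_l+\sqrt T}.$$

By (8), the numerator is at most $Rp_i+R^2/a_i^2=RD_i$. So $v_i$ is admissible, and Lemma 2 applies. ∎

**Proof of Theorem 3.** Estimator (4) takes the values $0$ and

$$J=\max\Big\{\frac1{a_i},\ \frac{p_i+\sqrt T/a_i}m\Big\}.$$

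It vanishes unless $y_t=i$, and it satisfies $\mathbb E_iv_i=1$ and $\mathbb E_iv_i^2=J$.

Criticality gives $p_i<T/R$ and $1/a_i<\sqrt T/R\le R$. We also have $1/m\le R^2/T$. These imply $J\le2R$. Using $T^{1/4}\le R\le\sqrt T$, we further obtain

$$J\sqrt T\le\max\Big\{\frac{\sqrt T}{a_i},\ \frac{R^2p_i}{\sqrt T}+\frac{R^2}{a_i}\Big\}\le Rp_i+\frac{R^2}{a_i^2}.$$

Thus $J(p_i+\sqrt T)\le3RD_i$, and $v_i$ is admissible.

By (7), the conditional probability of a query in round $t$ is at most $MmW_t$. Both claims now follow from Lemma 2. ∎

## C Proofs for Section 5 and of Theorem 1

**Proof of Lemma 3.** Throughout, $1+is\in[3/4,5/4]$. Each $\varphi_i$ integrates to one because $s$ is odd in $z$.

*Conditioning.* On bulk cell $k$ the largest density is $\varphi_k$, so $f_0=k$ there. Hence $C[i,i]\ge\frac{15}{16}\cdot\frac78>\frac34$. In the maximum row-sum norm, $\|C-I\|\le1/2$, so $\|C^{-1}\|\le2$.

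*Logit gaps.* On each cell, $\ln(\varphi_i/\varphi_j)$ is monotone in $s$. Its derivative has magnitude

$$\frac{|i-j|}{(1+is)(1+js)}\ge\frac{16}{25}.$$

The $P_i$-density of $s$ on cell $k$ is at most $\frac52M\beta_{ik}/u_k$. Summing over cells bounds the density of the logit gap by $\frac{25}{16}\cdot\frac52M\cdot\frac{17}{16}\le5M$.

*Lipschitz loss.* All likelihood ratios are at most $\Lambda=4M/\rho$. So for $p\in\Delta^{M-1}$, the rule $g_p$ can predict $i$ only if $p_i\ge1/(M\Lambda)$.

Let $\|p-p'\|_2\le1/(2M\Lambda)$, and suppose the event $\{g_p=i,\ g_{p'}=j\}$ is nonempty for some $j\ne i$. Then $p_i,p_j,p_i',p_j'$ are all at least $1/(2M\Lambda)$. On this event, $\ln(\varphi_i/\varphi_j)$ lies between $\ln(p_j/p_i)$ and $\ln(p_j'/p_i')$. That interval has length at most $4M\Lambda\|p-p'\|_2$.

Summing over $j$ shows that each class accuracy is locally Lipschitz with constant $4\kappa M^2\Lambda=80M^4/\rho$. The simplex is convex, so the same constant holds globally. ∎

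**Proof of Lemma 4.** Let $w=\rho u/(32M)$. For $|\theta|\le w$ we have $q_i^\theta\in[q_i^\circ/2,\,3q_i^\circ/2]$. Fix $\theta$ and $\theta'=\theta+\delta$ in $[-w,w]$, with $\delta>0$. Let $\mathcal E(f;\theta)$ be the excess error of $f$ over the Bayes rule for $q^\theta$.

*Step 1: no classifier suits both marginals.* On the tail, $q_i^\theta\varphi_i\le q_2^\theta\varphi_2$ for all $i\ge3$. Also

$$q_2^\theta\varphi_2-q_1^\theta\varphi_1=\frac u{16}\,b(s)\,(\theta-\tau(s)),$$

where

$$b(s)=1+2s-h_1\frac\rho{q_1^\circ}(1+s),\qquad\tau(s)=-\frac{\rho s}{b(s)}.$$

Since $h_1\in\{0,-1\}$ and $|s|\le1/8$, we have $b\in[3/4,2]$ and $|\tau'|=\rho\,b(0)/b^2\le3\rho$. As $s$ ranges over $[-u/(4M),u/(4M)]$, the values of $\tau$ cover $[-w,w]$.

Consider the tail points at which $\tau$ lies in the middle third of $[\theta,\theta']$. Their $\mu$-measure is at least $\frac{2M}u\cdot\frac\delta{9\rho}$. At each such point, predicting 1 adds at least $u\delta/64$ to the integrand of $\mathcal E(f;\theta')$. Any other prediction adds at least as much to that of $\mathcal E(f;\theta)$. Hence every randomized classifier satisfies

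$$\mathcal E(f;\theta)+\mathcal E(f;\theta')\ge\frac{\delta^2}{144\rho}.\tag{9}$$

*Step 2: information in an input.* Let $\nu_\theta=\sum_iq_i^\theta\varphi_i$, so that $\nu_\theta\ge\varphi_1/4$. We have $\nu_\theta\asymp1$ on the bulk and $\nu_\theta\asymp u\rho$ on the tail.

The function $\sum_ih_i\varphi_i$ is $O(1)$ on the bulk. On the tail it is $O(u)$, $O(u^2)$ and identically zero for the three directions, respectively. Bounding KL divergence by $\chi^2$ divergence gives

$$\mathrm{KL}(\nu_\theta\|\nu_{\theta'})\le\delta^2\int\frac{(\sum_ih_i\varphi_i)^2}{\nu_{\theta'}}\,d\mu\lesssim\delta^2(1+\chi).$$

*Step 3: information in a label.* Let $\eta$ and $\eta'$ be the label posteriors at $x$ under $\theta$ and $\theta'$. Put $\sigma_i=q_i^{\theta'}/q_i^\theta\in[1/3,3]$. Then

$$\mathrm{KL}(\eta\|\eta')=\ln\sum_i\eta_i\sigma_i-\sum_i\eta_i\ln\sigma_i\le\sum_i\eta_i(\sigma_i-1-\ln\sigma_i)\lesssim\delta^2\Big(1+\frac{1-\eta_1}{\rho^2}\Big).$$

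On the bulk, $1-\eta_1\lesssim\rho$. Before round $t$ there are, in expectation, at most $n_t$ queries and $O(tu\rho)$ tail inputs. The expected sum of $1-\eta_1$ over queried rounds is therefore $\lesssim\min\{n_t,\ \rho(n_t+tu)\}$.

*Step 4: two-point bound.* Apply the chain rule to the learner's transcript before round $t$. Its internal randomness and its query decisions contribute nothing. Steps 2 and 3 bound the divergence between the two transcript laws by $C_1\delta^2I_t$, where $C_1$ depends only on $M$.

If only predicted labels are observed, each has law $C^\top q^\theta$, whose entries are $\gtrsim1$. The same bound then holds with $I_t=t$.

Choose $\delta_t=\min\{w,(2C_1I_t)^{-1/2}\}$. By Pinsker's inequality, the transcript laws at $\theta$ and $\theta+\delta_t$ are within total variation $1/2$. Then (9) gives

$$\mathbb E_\theta\mathcal E(f_t;\theta)+\mathbb E_{\theta+\delta_t}\mathcal E(f_t;\theta+\delta_t)\ge\frac{\delta_t^2}{288\rho}.$$

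Integrate over $\theta\in[-w,0]$. Under the uniform prior on $[-w,w]$, the mean excess error in round $t$ is then $\gtrsim\delta_t^2/\rho$. This prior does not depend on $t$. Under a constant shift, the regret is the sum of the expected excess errors. Summing over $t$ proves (5) for some $\theta$. ∎

**Proof of Theorem 1.**

*Upper bounds.* Proposition 1(b) gives the term $L$. Theorem 2 and Proposition 1(a) give $T^{\alpha_M}$. Proposition 1(c) gives $T/(n+1)$, which is trivial when $n=0$. Each loses at most a factor $\ln T$.

For the remaining term, set $m=n/(MC_0\ln T)$. If $m\ge1$, Theorem 3 respects the budget and gives

$$\mathrm{Reg}\lesssim\Big(T^{1/4}+\sqrt{T\ln T/n}\Big)\ln T.$$

If $m<1$, then $\sqrt T\lesssim\sqrt{T\ln T/(n+1)}$, and Proposition 1(a) suffices.

*Lower bounds.* Write $r=1/\rho$. By Lemma 3, any $r\in[4,\,L/(80M^4)]$ is allowed. We apply Lemma 4 with the following choices.

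| $h$ | $u$ | $\rho^2u^2$ | $I_t\lesssim$ | Condition on $r$ |
|---|---|---|---|---|
| $e_2-e_1$ | $r^{-1}$ | $r^{-4}$ | $t+n_tr$ | $r\le\min\{T^{1/4},\,T/(n+1)\}$ |
| $e_2-e_3$ | $r^{-1/3}$ | $r^{-8/3}$ | $t+n_tr^2$ | $r\le\min\{T^{3/8},\,\sqrt{T/(n+1)}\}$ |
| $e_2-2e_3+e_4$ | $1$ | $r^{-2}$ | $t+n_tr^2$ | $r\le\sqrt{T/(n+1)}$ |

Under the stated condition, each summand in (5) is $\gtrsim1/T$, so $\mathrm{Reg}\gtrsim r$.

The first row with $r=4$ always gives $\mathrm{Reg}\gtrsim\sum_t1/t\ge\ln T$. This covers the cases in which a condition would force $r<4$. Together with Proposition 1(c), it also proves item 1.

Now take $r$ as large as allowed. If $M=2$ or $n+1\ge\sqrt T$, the first row gives $\mathrm{Reg}\gtrsim\Psi$. Otherwise use the second row for $M=3$ and the third for $M\ge4$. Item 3 follows from this and Proposition 1(a).

For item 2, use the first row with $n=0$ and $r=L/(80M^4)$. When $T\ge L^5$, inequality (5) gives

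$$\mathrm{Reg}\gtrsim r\sum_{t\le T}\min\{r^{-4},1/t\}\gtrsim L\ln T.$$

This matches Proposition 1(b). ∎

**Proof of Theorem 4.**

(a) Use Lemma 4 with $h=e_2-e_1$, $u=1$ and $I_t=t$. Take $1/\rho=\max\{4,\ \min\{L/(80M^4),\sqrt T\}\}$.

(b) Choose the last row of the preceding table that is available for $M$. Replace the tail by countably many tail cells, indexed by $j\ge2$. Build cell $j$ as before, from $\rho_j=2^{-j}$, its marginal $q^\circ$, and the value of $u$ given by that row. Then multiply all its masses by $j^{-2}$. Distribute the remaining mass over the bulk as before.

Since $\sum_{j\ge2}j^{-2}<1$, the proofs of $c=2$ and $\kappa=5M$ are unchanged. Proposition 1(c) therefore gives regret $O(\ln T)$ with labels.

Given a large $T$, choose $j$ with $2^j\le T^{\alpha_M}<2^{j+1}$, and use the marginals $q^\theta$ associated with cell $j$. Applied to that cell, (9) holds with an extra factor $j^{-2}$.

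In Step 2 of Lemma 4 we still have $\nu_\theta\ge\varphi_1/4$, and every tail cell has $\chi\le1$. Tail cell $j'$ thus contributes $\lesssim\delta^2/j'^2$ to the divergence, and the total is $\lesssim\delta^2$. Step 4 now yields

$$\mathrm{Reg}\gtrsim\frac{2^j}{j^2}\gtrsim\frac{T^{\alpha_M}}{\ln^2T}.\qquad∎$$
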